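\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ep}{\epsilon}
\newcommand{\bPi}{\overline{\Pi}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title[Multiscale Optimal Control without Stability Assumptions]{Multiscale Linear-Quadratic Stochastic Optimal Control without Stability Assumptions}
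\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the finite-horizon linear-quadratic problem for a slow-fast system with multiplicative noise. The coefficients are constant in time, the state weight is non-negative, the control weight is positive definite, and there is no terminal cost. Goldys, Tessitore, Yang and Zhou identified the singular limit when the fast subsystem is stable. We show that the value converges in $[0,\infty]$ for every choice of the system matrices. As the scale parameter $\ep$ tends to zero, the value either vanishes identically, or is asymptotic to a multiple of a rational power of $\ep$, or grows at least exponentially in a power of $1/\ep$. The alternative and the power are the same for all horizons. Finite limits are reached at a rate $O(\ep^\alpha)$, where $\alpha>0$ depends only on the dimensions, and an example shows that $\alpha$ must decay at least exponentially with the dimension. For a positive definite state weight and a stabilisable fast subsystem the rate is $O(\sqrt\ep)$. This is sharp, and corrects the rate $O(\ep)$ stated in the earlier work.
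\end{abstract}

\maketitle

\section{Introduction}

This paper concerns a slow process $X_1$ and a fast process $X_2$, steered by a common control $u$ according to
\begin{equation}\label{states}
\begin{cases}
dX_1=[A_{11}X_1+A_{12}X_2+B_1u]\,dt+[C_{11}X_1+C_{12}X_2+D_1u]\,dW,\\[2pt]
dX_2=\frac1\ep[A_{21}X_1+A_{22}X_2+B_2u]\,dt+\frac1{\sqrt\ep}[C_{21}X_1+C_{22}X_2+D_2u]\,dW.
\end{cases}
\end{equation}
Starting from $X(0)=(X_1(0),X_2(0))=x$, one minimises $\E\int_0^T(\langle QX,X\rangle+\langle Ru,u\rangle)\,dt$, where $Q\ge0$ and $R>0$. Following \cite{GTYZ}, we call this Problem (SLQP). We ask how its value $V^\ep(T,x)$ behaves as $\ep\to0$ when nothing is assumed about the constant matrices in \eqref{states}.

The classical method postulates a block form for the solution of the Riccati equation and then applies Tikhonov's theorem. It goes back to Sannuti and Kokotovi\'c \cite{SK} for deterministic systems. With multiplicative noise, the infinite horizon was treated by Dragan, Mukaidani and Shi \cite{DMS}, and the finite horizon by Goldys, Tessitore, Yang and Zhou \cite{GTYZ}, whose paper is the closest to ours. They assume that $Q>0$, that $A_{22}$ is invertible and that the uncontrolled fast equation is $L^2$-stable, and they remark that stabilisability would suffice. Their limit solves a differential-algebraic Riccati equation. Zero-sum games are studied in \cite{GYZ}, and non-linear problems, under ergodicity conditions on the fast variable, in \cite{AB,BK}. Outside the stabilisable regime, particular deterministic classes have been analysed with expansions adapted to their structure; see \cite{Sobolev,KH} for critical cases. We know of no convergence theorem for arbitrary coefficients, even without noise.

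Our main results, Theorems \ref{thm:riccati} and \ref{thm:value}, supply one. For each $x$, either the value vanishes for all small $\ep$, or
\[
V^\ep(T,x)=\ep^{\nu(x)}\big(v(T,x)+O(\ep^\alpha)\big),\qquad \nu(x)\in\mathbb Q,\quad 0<v(T,x)<\infty,
\]
or $V^\ep(T,x)\ge\exp(cT\ep^{-\kappa})$ for small $\ep$, with $c,\kappa>0$. Neither the alternative nor $\nu(x)$ depends on $T$, and $\alpha>0$ depends only on the dimensions. In particular the limit always exists in $[0,\infty]$, and finite limits come with an algebraic rate. The coefficient $v$ is given by the maximal solution of a convex differential inclusion that does not contain $\ep$. Apart from the dimension-only dependence of $\alpha$, all this holds whenever the data are semialgebraic in $\ep$. Thus it also covers any number of rational time scales, as well as cheap control.

We also determine what can be expected of the rate. If $Q>0$ and the fast subsystem is stabilisable, the boundary-layer expansion of \cite{GTYZ} holds with error $O(\sqrt\ep)$ (Theorem \ref{thm:tikhonov}). The error $O(\ep)$ stated in \cite[Theorems 6.2 and 7.4]{GTYZ} fails in general, because the equations are smooth in $\sqrt\ep$ but not in $\ep$ (Example \ref{ex:half}). Without stabilisability, $2d$ fast variables can produce an error of exact order $\ep^{2^{-d}}$, although the Riccati solution stays bounded (Example \ref{ex:slow}). In the general case we do not compute the best exponent, nor do we construct boundary-layer profiles or approximately optimal controls.

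The first difficulty is that no block form can be postulated. We obtain the right scaling from a discounted problem, whose value is semialgebraic. Using semialgebraic discounted values to study finite horizons is an idea of Bewley and Kohlberg \cite{BeKo} in stochastic games; see also \cite{BGV}. We compare the two problems, uniformly in $\ep$, by an iteration modelled on the Lebeau--Robbiano method \cite{LR,Miller}. A related link between rapid stabilisation and observability is developed in \cite{XXZ}. The second difficulty is that the Riccati vector field need not converge. We work instead with the dissipation inequality of Willems \cite{Willems}, in its stochastic form \cite{ARZ}, which defines a family of convex sets that does converge. Our proof of regularity in time adapts the non-expansiveness of Riccati flows in Thompson's metric \cite{GQ}.

Section \ref{sec:form} sets up the problem and collects the tools. Section \ref{sec:scale} constructs the scaling, and Section \ref{sec:reduced} solves the reduced inclusion. Convergence of the Riccati solution and of the value is proved in Sections \ref{sec:conv} and \ref{sec:value}. Section \ref{sec:sharp} treats the stabilisable case and gives the examples.

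\section{Mathematical Formulation}\label{sec:form}

\subsection{Notation}
We write $\Sy^n$ for the symmetric $n\times n$ matrices, $\Sy^n_+$ for the non-negative ones, $M^*$ for a transpose, and $P[x]=\langle Px,x\rangle$. Vectors, matrices and pairs of matrices carry the Euclidean norm. ``For small $\ep$'' means for all $\ep$ in some interval $(0,\ep_0)$. The positive constants $c$, $K$ and $K(T)$ may change from line to line and never depend on $\ep$. The process $W$ is a one-dimensional Brownian motion. Controls take values in $\R^k$, are predictable for its augmented filtration, and are square integrable on $\Omega\times[0,s]$ for the horizon $s$ under consideration.

\subsection{Problem Formulation}
We consider, in $\R^n$, the equation
\begin{equation}\label{general}
dX=(A^\ep X+B^\ep u)\,dt+(C^\ep X+D^\ep u)\,dW,\qquad X(0)=x,
\end{equation}
with costs and value function
\[
J_{[t_1,t_2]}=\E\int_{t_1}^{t_2}\big(Q^\ep[X(t)]+R^\ep[u(t)]\big)\,dt,\qquad V^\ep(s,x)=\inf_uJ_{[0,s]}.
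\]
We omit the factor $\frac12$ used in \cite{GTYZ}, and our variable $s$ is the remaining time. Recall that a set is semialgebraic if it is a finite Boolean combination of sets defined by polynomial inequalities, and that a function is semialgebraic if its graph is.

\begin{assumption}\label{ass}
The matrices $A^\ep,B^\ep,C^\ep,D^\ep,Q^\ep,R^\ep$ are deterministic and constant in time, their entries are semialgebraic functions of $\ep\in(0,\ep_0)$, and $Q^\ep\ge0$, $R^\ep>0$.
\end{assumption}

Problem (SLQP), with $X_i\in\R^{n_i}$ and $n=n_1+n_2$, satisfies Assumption \ref{ass} for every choice of the matrices in \eqref{states}. The assumption is in force throughout. Put
\[
H_\ep(P;x,u)=2\langle Px,A^\ep x+B^\ep u\rangle+P[C^\ep x+D^\ep u]+Q^\ep[x]+R^\ep[u],
\]
and for $P\ge0$ define $\cR_\ep(P)\in\Sy^n$ by $\cR_\ep(P)[x]=\min_uH_\ep(P;x,u)$. By \cite[Chapter 6, Theorems 6.1 and 7.2]{YZ}, the Riccati equation
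\begin{equation}\label{riccati}
\dot P^\ep=\cR_\ep(P^\ep),\qquad P^\ep(0)=0,
\end{equation}
has a unique solution $P^\ep:[0,\infty)\to\Sy^n_+$, optimal controls exist, and $V^\ep(s,x)=P^\ep(s)[x]$. In particular $P^\ep$ is non-decreasing. We extend it by zero to $s<0$.

Our main object is the set
\[
\cC_\ep=\{(P,M)\in\Sy^n_+\times\Sy^n:\ M\le\cR_\ep(P)\}.
\]
It is closed and convex, because $H_\ep$ is affine in $P$. It contains the origin, so $\theta\cC_\ep\subset\cC_\ep$ for $0\le\theta\le1$.

\begin{lemma}\label{lem:ito}
The following hold for every initial state and every control.
\begin{enumerate}
\item If $Z$ is Lipschitz, $M$ is bounded and measurable, and $(Z,M)\in\cC_\ep$ a.e.\ on $[0,s]$, then
\[
Z(s)[x]\le J_{[0,s]}+\E\,Z(0)[X(s)]+\E\int_0^s(\dot Z-M)(s-t)[X(t)]\,dt.
\]
\item $\E\,P^\ep(h)[X(t)]\le J_{[t,t+h]}$ for $t,h\ge0$.
\item If $\mu\ge0$ and $(Y,\mu Y)\in\cC_\ep$, then $Y[x]\le J_{[0,h]}+e^{-\mu h}\E\,Y[X(h)]$. If moreover $e^{-\mu h}Y\le P^\ep(h)$, then $Y\le P^\ep(2h)$.
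\end{enumerate}
\end{lemma}

\begin{proof}
For (1), apply It\^o's formula to $Z(s-t)[X(t)]$ and use $H_\ep(Z;X,u)\ge M[X]$. The same calculation on $[t,t+h]$ with $(Z,M)=(P^\ep,\dot P^\ep)$ gives (2). For (3), use (1) with $Z(t)=e^{-\mu(h-t)}Y$ and $M=\dot Z$. Under the additional hypothesis, (2) then gives $Y[x]\le J_{[0,2h]}$, and we minimise over $u$.
\end{proof}

\subsection{Semialgebraic functions}
We use three standard facts; see \cite{BCR,vdD}.
\begin{itemize}
\item[(S1)] Sets defined from semialgebraic sets by first-order formulas are semialgebraic. Hence so are functions obtained by taking suprema, infima and limits. A semialgebraic family of non-empty sets has a semialgebraic selection.
\item[(S2)] A semialgebraic function of $\ep>0$ is given, for small $\ep$, by a convergent Puiseux series $\sum_{j\ge j_0}c_j\ep^{j/q}$. Thus it either vanishes for small $\ep$ or is asymptotic to $c'\ep^\nu$ with $c'\ne0$. We call $\nu$ its order. The corresponding statement holds at infinity.
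\item[(S3)] If $f(\ep,\vartheta)$ is semialgebraic, the orders of the functions $f(\cdot,\vartheta)$ form a finite set, and $q$ can be chosen independently of $\vartheta$.
\end{itemize}
Fact (S3) follows from the Newton--Puiseux theorem, since the graphs of the functions $f(\cdot,\vartheta)$ lie on plane algebraic curves of bounded degree.

\begin{lemma}\label{lem:threshold}
Let $\Sigma\subset(0,\infty)^2$ be semialgebraic. Suppose that, for each sufficiently large $\mu$, we have $(\ep,\mu)\in\Sigma$ for small $\ep$. Then there are $\mu_1$ and a rational $\kappa\in(0,1]$ such that $(\ep,\mu)\in\Sigma$ whenever $\mu_1\le\mu\le\ep^{-\kappa}$.
\end{lemma}

\begin{proof}
For large $\mu$ the function $e(\mu)=\sup\{t\le1:(0,t)\times\{\mu\}\subset\Sigma\}$ is positive and semialgebraic. By (S2), $e(\mu)>\mu^{-1/\kappa}$ for some $\kappa$ and all large $\mu$.
\end{proof}

\section{Rescaling of the Riccati equation}\label{sec:scale}

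In this section we find coordinates in which $P^\ep(s)$ is bounded above and below, apart from directions in which it is exponentially large. We first remove the states that never produce any cost.

Let $\cL_\ep P=(A^\ep)^*P+PA^\ep+(C^\ep)^*PC^\ep$, and let $X^0$ solve \eqref{general} with $u=0$. Then $f_x(t):=\E\,Q^\ep[X^0(t)]$ equals $G(t)[x]$, where $G(t)=e^{t\cL_\ep}Q^\ep\ge0$. With $d=\dim\Sy^n$, the Cayley--Hamilton theorem gives
\[
\cN^\ep:=\bigcap_{t\ge0}\ker G(t)=\{x:(\cL_\ep^jQ^\ep)[x]=0\text{ for }0\le j<d\}.
\]
We call the problem \emph{observable} if $\cN^\ep=\{0\}$ for small $\ep$. This is automatic if $Q^\ep>0$.

\begin{lemma}\label{lem:obs}
\begin{enumerate}
\item There are a semialgebraic matrix $O_\ep$ and an observable problem satisfying Assumption \ref{ass}, with value $\widetilde V^\ep$, such that $V^\ep(s,x)=\widetilde V^\ep(s,O_\ep^*x)$ for small $\ep$ and all $s,x$.
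\item For an observable problem there is an integer $L$ such that $P^\ep(\ep)\ge\ep^LI$ for small $\ep$.
\end{enumerate}
\end{lemma}

\begin{proof}
We drop the index $\ep$ from the data.

(1) Let $x\in\cN^\ep$. Then $0=\dot G(t)[x]=G(t)[Cx]$, so $Cx\in\cN^\ep$. Next, $0=\dot G(t)x=G(t)Ax$, so $Ax\in\cN^\ep$. Also $Qx=0$. The dimension of $\cN^\ep$ is constant for small $\ep$. Let the columns of $O=O_\ep$ be a semialgebraic orthonormal basis of $(\cN^\ep)^\perp$. Then $O^*X$ is the state of the problem with data $(O^*AO,O^*B,O^*CO,O^*D,O^*QO,R)$, which is observable and has the same cost.

(2) The function $\sigma(\ep)=\min_{|x|=1}\max_{j<d}|f_x^{(j)}(0)|$ is positive and semialgebraic. Choose $\Lambda=\ep^{-\ell}$, with $\ell\ge1$, to bound $1/\sigma$ and the norms of the data, of $R^{-1}$, of $\cL$ and of $\cL^dQ$. Put $h=\Lambda^{-5}\le\ep$. For $|x|=1$, Taylor's formula and the equivalence of norms on polynomials of degree less than $d$ give
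\[
\int_0^hf_x\,dt=\int_0^h|f_x|\,dt\ge ch^d\Lambda^{-1}-K\Lambda h^{d+1}\ge\tfrac c2h^d\Lambda^{-1}.
\]
For any control, It\^o's formula and Gronwall's inequality give
\[
\E\int_0^hQ[X-X^0]\,dt\le Kh\Lambda^4\,\E\int_0^hR[u]\,dt\le\E\int_0^hR[u]\,dt.
\]
Hence $\int_0^hf_x\,dt\le2J_{[0,h]}$, and the claim follows from $P^\ep(\ep)\ge P^\ep(h)$.
\end{proof}

\emph{From here to the end of Section \ref{sec:conv}, the problem is observable and $\ep$ is small.}

For $\mu\ge0$, let $P^\ep_\mu$ solve \eqref{riccati} with $A^\ep$ replaced by $A^\ep-\frac\mu2I$. Thus $\dot P^\ep_\mu=\cR_\ep(P^\ep_\mu)-\mu P^\ep_\mu$, and $P^\ep_\mu(s)[x]$ is the value when the running cost is discounted by $e^{-\mu t}$. Define
\[
U^\ep_\mu(x)=\lim_{s\to\infty}P^\ep_\mu(s)[x]\in[0,\infty],\qquad \cE^\ep_\mu=\{x:U^\ep_\mu(x)<\infty\}.
\]
The limit is monotone. The set $\cE^\ep_\mu$ is a subspace, and $U^\ep_\mu$ is a quadratic form on it. The function $U^\ep_\mu$ is non-increasing in $\mu$, and
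\begin{equation}\label{upper}
P^\ep(s)[x]\le e^{\mu s}U^\ep_\mu(x).
\end{equation}
In particular $U^\ep_\mu(x)>0$ for $x\ne0$.

\begin{lemma}\label{lem:lmi}
We have $U^\ep_\mu(x)=\sup\{Y[x]:(Y,\mu Y)\in\cC_\ep\}$. Consequently $U^\ep_\mu(x)$ is semialgebraic in $(\ep,\mu,x)$.
\end{lemma}

\begin{proof}
After shifting $A^\ep$ we may assume $\mu=0$. Since $\dot P^\ep\ge0$, we have $(P^\ep(s),0)\in\cC_\ep$, which gives one inequality. Conversely, let $(Y,0)\in\cC_\ep$ and choose $b>0$ with $Y\le bP^\ep(1)$. Along the optimal control for an integer horizon $N$, some integer $0\le j<N$ satisfies $J_{[j,j+1]}\le P^\ep(N)[x]/N$. By Lemma \ref{lem:ito},
\[
Y[x]\le J_{[0,j]}+bJ_{[j,j+1]}\le(1+b/N)P^\ep(N)[x].
\]
Now let $N\to\infty$.
\end{proof}

The next lemma says that, beyond some level, raising the discount rate costs only a polynomial factor.

\begin{lemma}\label{lem:lambda}
There are $\mu_1\ge\lambda\ge1$, an integer $m\ge1$ and a rational $\kappa\in(0,1]$ such that
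\[
U^\ep_\mu\ge\mu^{-m}U^\ep_\lambda\quad\text{on }\R^n\qquad\text{whenever }\mu_1\le\mu\le\ep^{-\kappa}.
\]
\end{lemma}

\begin{proof}
For each $\mu$, the dimension of $\cE^\ep_\mu$ is constant for small $\ep$. This constant is non-decreasing in $\mu$, so it does not change beyond some $\lambda'\ge1$. Thus, for fixed $\mu,\mu'\ge\lambda'$, we have $\cE^\ep_\mu=\cE^\ep_{\mu'}$ for small $\ep$.

Let $\delta(\ep,\mu)>0$ be the determinant of $U^\ep_\mu$ in an orthonormal basis of $\cE^\ep_\mu$, with the value $1$ if this space is trivial. The order of $\delta(\cdot,\mu)$ is non-decreasing in $\mu\ge\lambda'$, and it takes finitely many values by (S3). It is therefore constant beyond some $\lambda\ge\lambda'$. For $\mu\ge\lambda$ the semialgebraic function
\[
\rho(\mu)=\lim_{\ep\to0}\delta(\ep,\mu)/\delta(\ep,\lambda)
\]
is positive, so $\rho(\mu)>\mu^{-m}$ for some $m$ and all large $\mu$.

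On their common domain, the eigenvalues of $U^\ep_\mu$ relative to $U^\ep_\lambda$ lie in $(0,1]$. Each is therefore at least their product $\delta(\ep,\mu)/\delta(\ep,\lambda)$. Hence, for each large $\mu$, the asserted inequality holds for small $\ep$. Lemma \ref{lem:threshold} completes the proof.
\end{proof}

Let $r=\dim\cE^\ep_\lambda$. By (S1), we can choose a semialgebraic matrix $S_\ep\in\R^{n\times r}$ with range $\cE^\ep_\lambda$ such that $U^\ep_\lambda(S_\ep y)=|y|^2$. We decompose each state as
\begin{equation}\label{decomp}
x=S_\ep y+z,\qquad y\in\R^r,\quad z\perp\cE^\ep_\lambda,
\end{equation}
and define the rescaled solution
\[
\Pi^\ep(s)=S_\ep^*P^\ep(s)S_\ep .
\]
If $r=0$, the statements about $\Pi^\ep$ below are void. Since $U^\ep_\mu$ may be infinite, we need finite substitutes of controlled size.

\begin{lemma}\label{lem:finite}
There is an integer $L$ with the following property. For small $\ep$, every $\mu\in[\mu_1,\ep^{-\kappa}]$ and every $b\ge\ep^{-L}$, there is a matrix $Y$ with $|Y|\le b^L$ and
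\begin{equation}\label{Y}
(Y,\mu Y)\in\cC_\ep,\qquad Y[x]\ge\tfrac12\mu^{-m}|y|^2+b|z|^2\quad\text{for all }x.
\end{equation}
\end{lemma}

\begin{proof}
Fix $\ep$ and $b\ge1$, and let $(\mu,x)$ range over the compact set $[\mu_1,\ep^{-\kappa}]\times\{|x|=1\}$. The continuous functions $P^\ep_\mu(s)[x]$ increase with $s$ to $U^\ep_\mu(x)$. By Lemma \ref{lem:lambda}, this limit strictly exceeds $\frac12\mu^{-m}|y|^2+b|z|^2$. By compactness, there is a single $s$ such that $Y=P^\ep_\mu(s)$ satisfies \eqref{Y} for all these $\mu$. As $0\le P^\ep_\mu(s)\le P^\ep(s)$, the semialgebraic function
\[
\Phi(\ep,b)=\sup_{\mu_1\le\mu\le\ep^{-\kappa}}\min\{|Y|:Y\text{ satisfies \eqref{Y}}\}
\]
is finite. Apply (S3) with variable $1/b$ and parameter $\ep$. It gives an integer $L_1$ such that $\Phi(\ep,b)\le b^{L_1}$ for all $b>b_0(\ep)$. The least such $b_0(\ep)\ge1$ is semialgebraic, so $b_0(\ep)<\ep^{-L}$ for some $L\ge L_1$ and small $\ep$.
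\end{proof}

We enlarge $L$ so that it also serves in Lemma \ref{lem:obs}(2) and $|S_\ep|\le\ep^{-L}$.

\begin{theorem}\label{thm:bounds}
Put $p=2m$. There is $c>0$ such that, for small $\ep$,
\begin{align}
\Pi^\ep(s)&\le e^{\lambda s}I, && s\ge0,\label{b1}\\
P^\ep(s)[x]&\ge\exp(cs\ep^{-\kappa})\,|z|^2, && s\ge\ep^{\kappa/2},\ x\in\R^n,\label{b2}\\
P^\ep(s)[x]&\ge c\min(s,1)^p\,|y|^2, && s\ge\ep^{\kappa/2},\ x\in\R^n.\label{b3}
\end{align}
\end{theorem}

\begin{proof}
Inequality \eqref{b1} follows from \eqref{upper}. Let $s\ge\ep^{\kappa/2}$, and set $\mu=\ep^{-\kappa}$ and $b=\exp(\mu s/(4L))$. Since $\mu s\ge\ep^{-\kappa/2}$, we have $b\ge\ep^{-L}$ for small $\ep$, uniformly in $s$. The matrix $Y$ of Lemma \ref{lem:finite} satisfies
\[
e^{-\mu s/2}Y\le e^{-\mu s/4}I\le\ep^LI\le P^\ep(s/2).
\]
Lemma \ref{lem:ito}(3) gives $P^\ep(s)\ge Y$, and so
\begin{equation}\label{stepA}
P^\ep(s)[x]\ge\tfrac12\ep^{\kappa m}|y|^2+\exp\big(s\ep^{-\kappa}/(4L)\big)|z|^2 .
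\end{equation}
This proves \eqref{b2}.

To improve the coefficient of $|y|^2$, we repeatedly double the horizon. Choose $h_0\le\mu_1^{-1/2}$ such that $4(2/h)^p+1\le e^{1/h}$ for $0<h\le h_0$. We claim that if
\begin{equation}\label{ind}
P^\ep(h)[x]\ge\tfrac12(h/2)^p|y|^2\quad\text{for all }x
\end{equation}
holds at some $h\in[\ep^{\kappa/2},h_0]$, then it holds at $2h$. Take $Y$ from Lemma \ref{lem:finite} with $\mu=h^{-2}$ and $b=\ep^{-L}$. By Lemma \ref{lem:lmi}, $Y[S_\ep y]\le U^\ep_\mu(S_\ep y)\le|y|^2$. Using \eqref{ind} and \eqref{b2}, we obtain
\[
Y[x]\le2|y|^2+2\ep^{-L^2}|z|^2\le\big(4(2/h)^p+1\big)P^\ep(h)[x]\le e^{\mu h}P^\ep(h)[x].
\]
Lemma \ref{lem:ito}(3) now gives $P^\ep(2h)[x]\ge Y[x]\ge\frac12h^p|y|^2$, as claimed.

By \eqref{stepA}, inequality \eqref{ind} holds at $h=\ep^{\kappa/2}$. It therefore holds at all points $2^j\ep^{\kappa/2}\le h_0$, $j\ge0$. Since $P^\ep$ is non-decreasing, \eqref{b3} follows.
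\end{proof}

\section{Well-posedness of the reduced differential inclusion}\label{sec:reduced}

We now construct the object that replaces the differential-algebraic Riccati equation. Set
\[
\pi_\ep(P,M)=(S_\ep^*PS_\ep,S_\ep^*MS_\ep),\qquad\cK_\ep=\pi_\ep(\cC_\ep),\qquad
\cK_0=\{w:\lim_{\ep\to0}\dist(w,\cK_\ep)=0\}.
\]

\begin{lemma}\label{lem:sets}
The set $\cK_0\subset\Sy^r_+\times\Sy^r$ is closed, convex and semialgebraic. It contains the origin and every limit of points $w_j\in\cK_{\ep_j}$ with $\ep_j\to0$. If $(Z,M)\in\cK_0$ and $M'\le M$, then $(Z,M')\in\cK_0$. Moreover, there are a rational $a>0$ and an integer $L'$ such that the following hold for small $\ep$ and $|w|\le\ep^{-a}$.
\begin{enumerate}
\item If $w\in\cK_\ep$, then $\dist(w,\cK_0)<\ep^a$.
\item If $w\in\cK_0$, then $|\pi_\ep(P,M)-w|<\ep^a$ for some $(P,M)\in\cC_\ep$ with $|(P,M)|\le\ep^{-L'}$.
\end{enumerate}
\end{lemma}

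\begin{proof}
The functions $w\mapsto\dist(w,\cK_\ep)$ are convex, $1$-Lipschitz and zero at the origin. By (S2) they converge pointwise, hence locally uniformly, and $\cK_0$ is the zero set of the limit. This gives the assertions in the first two sentences. Each $\cK_\ep$ is stable under decreasing the second component, because $\cC_\ep$ is and $S_\ep$ has a left inverse. This property passes to $\cK_0$.

Fix $\mu\ge1$. For small $\ep$, every point of $\cK_0$ of norm at most $\mu$ is at distance less than $1/\mu$ from $\cK_\ep$, by locally uniform convergence. The same holds with the two sets exchanged, since otherwise a limit of points of $\cK_{\ep_j}$ would lie outside $\cK_0$. By Lemma \ref{lem:threshold}, both statements hold with $\mu=\ep^{-a}$ for some $a>0$.

It remains to bound $|(P,M)|$. For fixed $\ep$, finitely many pairs serve all $w$ in the compact set $\cK_0\cap\{|w|\le\ep^{-a}\}$. The infimum of the admissible bounds is thus finite, and it is semialgebraic in $\ep$. Now apply (S2).
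\end{proof}

The \emph{reduced differential inclusion} is
\begin{equation}\label{inclusion}
(Z,\dot Z)\in\cK_0,\qquad Z=0\ \text{ on }(-\infty,0].
\end{equation}
A boundary layer may leave a jump at $s=0$, so we interpret it weakly. A \emph{solution} is a locally bounded measurable function $Z:\R\to\Sy^r$, zero on $(-\infty,0]$, such that $(Z*\varphi,Z*\dot\varphi)$ takes values in $\cK_0$ for every smooth compactly supported probability density $\varphi$. We fix one such density $\varphi_1$ supported in $[0,1]$, and put $\varphi_h=h^{-1}\varphi_1(\cdot/h)$. Since $(P^\ep,\dot P^\ep)$ lies a.e.\ in the closed convex set $\cC_\ep$,
\begin{equation}\label{jensen}
(\Pi^\ep*\varphi,\Pi^\ep*\dot\varphi)(s)\in\cK_\ep\qquad\text{for all }s\text{ and }\varphi.
\end{equation}

The following lemma turns approximate solutions of \eqref{inclusion} into lower bounds for $\Pi^\ep$.

\begin{lemma}\label{lem:transfer}
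Let $T>0$, let $\ep$ be small, and let $\eta\in[\ep^a,1]$ and $h\in[\ep^{\kappa/2},1]$. Suppose that $Z\in C^1(\R;\Sy^r)$ vanishes on $(-\infty,0]$, and that on $[0,T]$
\[
|(Z,\dot Z)|\le\ep^{-a},\qquad\dist\big((Z,\dot Z),\cK_0\big)\le\eta .
\]
Then, with a constant independent of $Z,\eta$ and $h$,
\[
\frac1h\int_{s-h}^sZ(t)\,dt\le\Pi^\ep(s+h)+K(T)\,\eta h^{-p}I,\qquad0\le s\le T.
\]
\end{lemma}

\begin{proof}
Projection onto $\cK_0$ does not increase the norm. By Lemma \ref{lem:sets}(2) and uniform continuity, there is therefore a step function $(P,M):(-\infty,T]\to\cC_\ep$, zero on $(-\infty,0]$, with
\[
|(P,M)|\le\ep^{-L'},\qquad|\pi_\ep(P,M)-(Z,\dot Z)|\le3\eta .
\]
Let $(\widetilde P,\widetilde M)(s)\in\cC_\ep$ be its average over $[s-h,s]$. Then $\widetilde P$ is Lipschitz, $\widetilde P(0)=0$, and for a.e.\ $s$
\[
\Delta(s):=\frac{d\widetilde P}{ds}(s)-\widetilde M(s)=\frac1h\Big(P(s)-P(s-h)-\int_{s-h}^sM(t)\,dt\Big).
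\]
The last expression vanishes when $(P,M)$ is replaced by $(Z,\dot Z)$. Hence $|S_\ep^*\Delta S_\ep|\le9\eta/h$, while $|\Delta|\le3\ep^{-L'}/h$. In the decomposition \eqref{decomp}, Young's inequality and $\eta\ge\ep^a$ give, for a fixed $L''$,
\[
\Delta[x]\le\frac1h\big(9\eta|y|^2+6\ep^{-L-L'}|y||z|+3\ep^{-L'}|z|^2\big)\le\frac\eta h\big(10|y|^2+\ep^{-L''}|z|^2\big).
\]
By \eqref{b2} and \eqref{b3}, it follows that $\Delta\le K\eta h^{-p-1}P^\ep(h)$. For every control, parts (1) and (2) of Lemma \ref{lem:ito} now yield
\[
\widetilde P(s)[x]\le J_{[0,s]}+K\eta h^{-p-1}\int_0^sJ_{[t,t+h]}\,dt\le(1+K\eta h^{-p})J_{[0,s+h]}.
\]
Minimise over the control and take $x=S_\ep y$. The result follows from \eqref{b1}, because $S_\ep^*\widetilde P(s)S_\ep$ is within $3\eta$ of the average of $Z$.
\end{proof}

\begin{theorem}\label{thm:inclusion}
The inclusion \eqref{inclusion} has a unique solution $\bPi$ that is continuous on $(0,\infty)$ and satisfies $Z\le\bPi$ a.e.\ for every solution $Z$. It is the pointwise limit of $\Pi^{\ep_j}$ for some sequence $\ep_j\to0$. It is non-decreasing and locally Lipschitz on $(0,\infty)$, with
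\begin{equation}\label{limitbounds}
c\min(s,1)^pI\le\bPi(s)\le e^{\lambda s}I\quad(s>0),\qquad
\Big|\frac{d\bPi}{ds}\Big|\le\frac{K(T)}{s^2}\quad\text{a.e.\ on }(0,T].
\end{equation}
\end{theorem}

\begin{proof}
\emph{Existence.} The functions $\Pi^\ep$ are non-decreasing and locally bounded, uniformly in $\ep$. By Helly's theorem, some sequence $\Pi^{\ep_j}$ with $\ep_j\to0$ converges pointwise to a non-decreasing function $\bPi$. It is a solution by \eqref{jensen}, dominated convergence and Lemma \ref{lem:sets}. Theorem \ref{thm:bounds} gives the two-sided bound in \eqref{limitbounds}.

\emph{Maximality.} Let $Z$ be a solution and fix $h\in(0,1]$. Apply Lemma \ref{lem:transfer} to $Z*\varphi_h$ with $\ep=\ep_j$ and $\eta=\ep_j^a$, and let $j\to\infty$. We get
\[
\frac1h\int_{s-h}^s(Z*\varphi_h)(t)\,dt\le\bPi(s+h).
\]
Letting $h\to0$ gives $Z(s)\le\bPi(s)$ at each Lebesgue point of $Z$ at which $\bPi$ is continuous, and hence almost everywhere.

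\emph{Regularity.} Let $0<s\le T$ and $0<h\le s/2$. By the two-sided bound, $\log\det\bPi$ increases by at most $K(T)/s$ over $[s/2,s]$. This interval contains at least $s/(4h)$ consecutive intervals of length $h$. So there is $t_0\in[s/2,s-h]$ with
\[
1\le\theta:=\frac{\det\bPi(t_0+h)}{\det\bPi(t_0)}\le\exp\big(K(T)h/s^2\big).
\]
The eigenvalues of $\bPi(t_0+h)$ relative to $\bPi(t_0)$ are at least $1$ and have product $\theta$. Thus
\[
\Gamma:=\theta^{-1}\bPi(t_0+h)-\bPi(t_0)\le0.
\]
Put $Z(t)=\bPi(t)$ for $t\le t_0$, and $Z(t)=\theta^{-1}\bPi(t+h)$ for $t>t_0$. This function jumps by $\Gamma$ at the junction of the two formulas, and we claim that it is a solution.

Glue $P^{\ep_j}$ and $\theta^{-1}P^{\ep_j}(\cdot+h)$ at $t_0$ in the same way. The resulting function is locally Lipschitz apart from its jump at $t_0$. Together with its a.e.\ derivative, it takes values in $\cC_{\ep_j}$. Convolving this pair with a density $\varphi$, applying $\pi_{\ep_j}$ and letting $j\to\infty$, we find that
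\[
\big(Z*\varphi,\ Z*\dot\varphi-\varphi(\cdot-t_0)\Gamma\big)
\]
takes values in $\cK_0$. Since $\Gamma\le0$, Lemma \ref{lem:sets} allows us to decrease the second component to $Z*\dot\varphi$. This proves the claim.

By maximality, $\bPi(t+h)\le\theta\bPi(t)$ for a.e.\ $t>t_0$. Choose such a $t$ in $(s-h/2,s)$. Monotonicity then gives
\[
\bPi(s)\le\bPi(s+h/2)\le\exp\big(K(T)h/s^2\big)\bPi(s).
\]
As $s$ and $h\le s/2$ were arbitrary, $\bPi$ is locally Lipschitz on $(0,\infty)$ and obeys the derivative bound. Finally, two maximal solutions agree a.e., so continuity gives uniqueness.
\end{proof}

\section{Convergence of the Riccati equation}\label{sec:conv}

We can now describe $P^\ep$ on the whole state space, with no condition on the dynamics.

\begin{theorem}\label{thm:riccati}
Suppose that Assumption \ref{ass} holds and that the problem is observable, for instance that $Q^\ep>0$. Let $S_\ep$ be the semialgebraic matrix in \eqref{decomp}, and let $\bPi$ be the maximal solution of \eqref{inclusion}. There are $\beta,\kappa,c>0$ such that, for every $T>0$ and small $\ep$,
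\begin{align}
|S_\ep^*P^\ep(s)S_\ep-\bPi(s)|&\le K(T)\,\ep^\beta s^{-2},&&0<s\le T,\label{main}\\
P^\ep(s)[x]&\ge\exp(cs\ep^{-\kappa})\dist(x,\operatorname{ran}S_\ep)^2,&&s\ge\ep^{\kappa/2},\ x\in\R^n.\label{main2}
\end{align}
\end{theorem}

\begin{proof}
Inequality \eqref{main2} is \eqref{b2}. For \eqref{main}, put
\[
\beta=\min\Big(\frac\kappa2,\frac a{p+1}\Big),\qquad h=\ep^\beta,\qquad\eta=\ep^a,
\]
so that $\eta h^{-p}\le h$. Let $\ep',\ep''\in(0,\ep]$ and $Z=\Pi^{\ep'}*\varphi_h$. On $[0,T+2]$ we have $|(Z,\dot Z)|\le K(T)/h\le\ep^{-a}$ for small $\ep$, by \eqref{b1} and $\beta<a$. By \eqref{jensen} and Lemma \ref{lem:sets}(1), the pair $(Z,\dot Z)$ is within $\eta$ of $\cK_0$ there. Lemma \ref{lem:transfer} therefore applies with parameter $\ep''$. Using it at time $s+2h$, together with the monotonicity of $\Pi^{\ep'}$, we obtain
\[
\Pi^{\ep'}(s)\le\Pi^{\ep''}(s+3h)+K(T)hI,\qquad0\le s\le T.
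\]
Set one of $\ep',\ep''$ equal to $\ep$, and let the other tend to zero along the sequence of Theorem \ref{thm:inclusion}. For $6h\le s\le T$ this gives
\[
\bPi(s-3h)-K(T)hI\le\Pi^\ep(s)\le\bPi(s+3h)+K(T)hI,
\]
and \eqref{main} follows from \eqref{limitbounds}. If $s<6h$ and $s\le T$, then $h/s^2\ge1/(6T)$, and \eqref{main} follows from the boundedness of $\Pi^\ep$ and $\bPi$.
\end{proof}

\section{Estimation of the value function}\label{sec:value}

We return to the original coordinates and no longer assume observability. Below, $S_\ep$, $U^\ep_\lambda$ and $\bPi$ belong to the observable problem of Lemma \ref{lem:obs}(1).

\begin{theorem}\label{thm:value}
Suppose that Assumption \ref{ass} holds. There are $\alpha,\kappa,c>0$ such that each $x\in\R^n$ satisfies exactly one of the following.
\begin{enumerate}
\item For small $\ep$, $V^\ep(T,x)=0$ for all $T>0$.
\item There are $\nu\in\mathbb Q$ and $\xi\in\R^r\setminus\{0\}$ such that, locally uniformly in $T>0$,
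\[
V^\ep(T,x)=\ep^\nu\big(\bPi(T)[\xi]+O(\ep^\alpha)\big),\qquad\bPi(T)[\xi]>0.
\]
\item For each $T>0$, $V^\ep(T,x)\ge\exp(cT\ep^{-\kappa})$ for small $\ep$.
\end{enumerate}
Consequently $\overline V(T,x)=\lim_{\ep\to0}V^\ep(T,x)$ exists in $[0,\infty]$. It is finite precisely on a subspace that does not depend on $T>0$, and on that subspace
\[
V^\ep(T,x)-\overline V(T,x)=O(\ep^\alpha).
\]
For Problem (SLQP), $\alpha$ can be chosen to depend only on $(n_1,n_2,k)$.
\end{theorem}

\begin{proof}
Write $O_\ep^*x=S_\ep y_\ep+z_\ep$ as in \eqref{decomp}. The linear maps $x\mapsto y_\ep$ and $x\mapsto z_\ep$ are semialgebraic in $\ep$, so their entries are Puiseux series in $\ep^{1/q}$ for a single $q$.

If $z_\ep$ does not vanish for small $\ep$, then $|z_\ep|$ exceeds a power of $\ep$, and \eqref{main2} gives (3) after halving $c$. If both $z_\ep$ and $y_\ep$ vanish, we have (1). Otherwise $z_\ep=0$ and $y_\ep=\ep^{j/q}(\xi+O(\ep^{1/q}))$ with $j\in\mathbb Z$ and $\xi\ne0$. Then $V^\ep(T,x)=\Pi^\ep(T)[y_\ep]$, so \eqref{main} and \eqref{limitbounds} give (2) with
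\[
\nu=\frac{2j}q,\qquad\alpha=\min\Big(\frac\kappa2,\frac a{2m+1},\frac1q\Big).
\]
The limit is finite exactly in case (1) and in case (2) with $\nu\ge0$. These states form a subspace, because $\sqrt{V^\ep(T,\cdot)}$ is a seminorm. The rate follows, since a positive $\nu$ is at least $2/q$.

For the last assertion, regard the entries of the matrices of Problem (SLQP), together with $\lambda$, as a parameter $\vartheta$. The requirements on $\lambda$ are that, for each $\mu\ge\lambda$, the spaces $\cE^\ep_\mu$ and $\cE^\ep_\lambda$ agree for small $\ep$ and $\rho(\mu)>0$. These are first-order conditions, so $\vartheta$ ranges over a semialgebraic set. Split this set according to the finitely many possible values of $\dim\cN^\ep$ and $r$ for small $\ep$. On each piece, select $O_\ep$ and $S_\ep$ semialgebraically in $(\ep,\vartheta)$.

By (S3), one $q$ serves all $\vartheta$. Since $\rho$ is semialgebraic in $(\mu,\vartheta)$, so does one $m$. With this $m$ fixed, the functions $e(\mu)$ in the two applications of Lemma \ref{lem:threshold} are semialgebraic in $(\mu,\vartheta)$. Hence one $\kappa$ and one $a$ serve all $\vartheta$. No other quantity enters $\alpha$.
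\end{proof}

The three cases correspond to $U^\ep_\lambda(O_\ep^*x)$ being zero, asymptotic to $|\xi|^2\ep^\nu$, or infinite. By Lemma \ref{lem:lmi}, the case and the exponent $\nu$ can thus be read from a semidefinite programme, without solving a differential equation.

\section{The stabilisable case and sharpness of the rates}\label{sec:sharp}

We finish with the setting of \cite{GTYZ}, where the limit and the rate can be made explicit. A pair $[A,C]$ is $L^2$-stable if all solutions of $dX=AX\,dt+CX\,dW$ satisfy $\E\int_0^\infty|X|^2dt<\infty$. The fast subsystem is \emph{stabilisable} if $[A_{22}+B_2F,C_{22}+D_2F]$ is $L^2$-stable for some $F$. As in \cite{GTYZ}, write
\[
P^\ep=\begin{pmatrix}P^\ep_{11}&\ep P^\ep_{12}\\ \ep(P^\ep_{12})^*&\ep P^\ep_{22}\end{pmatrix},\qquad\zeta^\ep=(P^\ep_{12},P^\ep_{22}).
\]
Let $\mathsf a_i=A_{i1}x_1+A_{i2}x_2+B_iu$ and $\mathsf c_i=C_{i1}x_1+C_{i2}x_2+D_iu$. In these blocks,
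\begin{equation}\label{H}
\begin{split}
H_\ep={}&2\langle P_{11}x_1+\ep P_{12}x_2,\mathsf a_1\rangle+2\langle P_{12}^*x_1+P_{22}x_2,\mathsf a_2\rangle\\
&+P_{11}[\mathsf c_1]+2\sqrt\ep\,\langle\mathsf c_1,P_{12}\mathsf c_2\rangle+P_{22}[\mathsf c_2]+Q[x]+R[u].
\end{split}
\end{equation}
Write its minimum over $u$ as $f[x_1]+2\langle x_1,g_1x_2\rangle+g_2[x_2]$, and put $g=(g_1,g_2)$. Then \eqref{riccati} becomes
\[
\dot P^\ep_{11}=f(P^\ep_{11},\zeta^\ep,\sqrt\ep),\qquad\ep\dot\zeta^\ep=g(P^\ep_{11},\zeta^\ep,\sqrt\ep).
\]
The functions $f$ and $g$ are smooth near every point $(P_{11},\zeta,0)$ with $P_{11},P_{22}\ge0$. The expansion below is that of \cite[Theorem 6.2]{GTYZ} with a corrected error term. The error estimate is the classical argument for Tikhonov's theorem \cite{Khalil}.

\begin{theorem}\label{thm:tikhonov}
Consider Problem (SLQP) with $Q>0$, $R>0$ and a stabilisable fast subsystem. For $P\ge0$, the equation $g(P,\zeta,0)=0$ has a unique root $\zeta=\psi(P)=(\psi_1(P),\psi_2(P))$ with $\psi_2(P)\ge0$. The equations
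\[
\frac{d\overline P}{ds}=f(\overline P,\psi(\overline P),0),\quad\overline P(0)=0,\qquad
\frac{d\widehat\zeta}{d\tau}=g(0,\psi(0)+\widehat\zeta,0),\quad\widehat\zeta(0)=-\psi(0),
\]
have solutions on $[0,\infty)$, with $\overline P\ge0$ and $|\widehat\zeta(\tau)|\le Ke^{-\gamma\tau}$ for some $\gamma>0$. For every $T>0$, uniformly in $s\in[0,T]$,
\[
P^\ep_{11}(s)=\overline P(s)+O(\sqrt\ep),\qquad\zeta^\ep(s)=\psi(\overline P(s))+\widehat\zeta(s/\ep)+O(\sqrt\ep).
\]
In particular $V^\ep(T,x)=\overline P(T)[x_1]+O(\sqrt\ep)$.
\end{theorem}

\begin{proof}
\emph{The root.} At $\ep=0$, the function $g_2$ does not involve $P_{12}$. It is the Riccati operator of the system $(A_{22},B_2,C_{22},D_2)$ with running cost $Q_{22}[x_2]+R[u]+P[C_{12}x_2+D_1u]$. This cost is positive definite in $(x_2,u)$ for $P$ in a neighbourhood of $\Sy^{n_1}_+$.

We use the following standard result; see \cite{ARZ,SY}. For a stabilisable system with positive definite running cost, the algebraic Riccati equation has a unique non-negative solution. This solution is positive definite, gives the infinite-horizon value, and is the increasing limit of the finite-horizon value matrices. Its feedback is $L^2$-stabilising.

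Call the solution $\psi_2(P)$ and the feedback $F_2$. As a value matrix, $\psi_2(P)$ is non-decreasing in $P$. Using a fixed stabilising feedback shows that $|\psi_2(P)|\le K(1+|P|)$. Next, $g_1$ is affine in $P_{12}$ with linear part $P_{12}(A_{22}+B_2F_2)$, and $A_{22}+B_2F_2$ is Hurwitz. This determines $\psi_1(P)$. The derivative of $g_2$ in $P_{22}$ is the Lyapunov operator of the stable closed loop. Hence $\partial_\zeta g(P,\psi(P),0)$ is block triangular and Hurwitz, and $\psi$ is smooth by the implicit function theorem.

\emph{The reduced equation.} At $\ep=0$ and $\zeta=\psi(P)$, the minimum of \eqref{H} over $u$ equals $f[x_1]$ for every $x_2$. It is attained at some $u=F_1x_1+F_2x_2$. Since $A_{22}+B_2F_2$ is invertible, $x_2$ can be chosen so that $\mathsf a_2=0$ at this minimiser. Therefore
\[
f(P,\psi(P),0)[x_1]=\min_{(x_2,u):\,\mathsf a_2=0}\big\{2\langle Px_1,\mathsf a_1\rangle+P[\mathsf c_1]+\psi_2(P)[\mathsf c_2]+Q[x]+R[u]\big\}.
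\]
For $P\ge0$, this is positive if $Px_1=0$ and $x_1\ne0$. So $\overline P(s)$ becomes positive definite immediately and cannot return to the boundary of $\Sy^{n_1}_+$. Inserting a fixed linear solution of $\mathsf a_2=0$ gives $f\le K(1+|P|)I$, so $\overline P$ does not blow up.

\emph{The boundary layer.} The second component of $\psi(0)+\widehat\zeta$ is a finite-horizon value matrix, and it increases from $0$ to $\psi_2(0)$. The first component solves a linear equation whose coefficients converge and whose limiting matrix is Hurwitz. Thus $\widehat\zeta\to0$. The convergence is exponential because the Jacobian at the equilibrium is Hurwitz.

\emph{The error.} Let $e_1$ and $e_2$ be the errors in the two expansions. Both vanish at $s=0$. Put
\[
\omega(s)=e^{-\gamma s/\ep},\qquad\Psi(s,v)=g(\overline P(s),\psi(\overline P(s))+v,0).
\]
As $\psi_2(\overline P(s))\ge\psi_2(0)$, the function $\Psi$ is smooth near all the segments joining $0$ to the values of $\widehat\zeta$. Since $\Psi(s,0)=0$, we have $|\Psi(s,v)-\Psi(0,v)|\le K(T)s\,\omega(s)=O(\ep)$ at $v=\widehat\zeta(s/\ep)$. As long as $|e_1|+|e_2|$ stays below a small fixed number, Taylor's formula therefore gives
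\begin{align*}
\dot e_1&=O\big(|e_1|+|e_2|+\omega+\sqrt\ep\big),\\
\ep\dot e_2&=\mathcal G(s)e_2+O\big((\omega+|e_2|)|e_2|+|e_1|+\sqrt\ep\big),
\end{align*}
where $\mathcal G(s)=\partial_v\Psi(s,0)$ is Hurwitz. Let $N(s)>0$ be the smooth solution of $\mathcal G^*N+N\mathcal G=-I$, and set $\chi=N[e_2]^{1/2}$. If that fixed number and $\ep$ are small enough, then a.e.
\[
\ep\dot\chi\le(-c+K\omega)\chi+K(|e_1|+\sqrt\ep),
\]
with constants depending on $T$. Because $\int_0^T\omega\,ds\le\ep/\gamma$, this gives $|e_2(s)|\le K(T)(\sup_{[0,s]}|e_1|+\sqrt\ep)$. Gronwall's inequality in the first equation then gives $|e_1|+|e_2|\le K(T)\sqrt\ep$. For small $\ep$ the errors thus never reach the fixed number, and the estimate holds on all of $[0,T]$.
\end{proof}

\begin{example}[The exponent $1/2$ is sharp]\label{ex:half}
Let $n_1=n_2=k=1$, and take
\[
dX_1=X_1\,dW,\qquad dX_2=-\ep^{-1}X_2\,dt+\ep^{-1/2}X_1\,dW,\qquad Q=\begin{pmatrix}2&1\\1&2\end{pmatrix},\quad R=1.
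\]
All the hypotheses of \cite{GTYZ} hold, and $u=0$ is optimal. For $x=(1,0)$, It\^o's formula gives
\[
\E X_1^2=e^t,\qquad\E X_1X_2=\frac{\sqrt\ep}{1+\ep}(e^t-e^{-t/\ep}),\qquad\E X_2^2=\frac{e^t-e^{-2t/\ep}}{2+\ep}.
\]
Hence
\[
V^\ep(T,x)=P^\ep_{11}(T)=(3+2\sqrt\ep)(e^T-1)+O(\ep).
\]
So the error $O(\ep)$ in \cite[Theorems 6.2 and 7.4]{GTYZ} must be replaced by $O(\sqrt\ep)$. Their $O(\ep)$ bound on the integrated squared error of the feedback gains \cite[Lemma 7.1]{GTYZ} is unaffected, since it needs only Theorem \ref{thm:tikhonov}.
\end{example}

\begin{example}[The exponent must decay exponentially with the dimension]\label{ex:slow}
Let $n_1=1$, $n_2=2d$, $k=d$, $Q=I$ and $R=I$. Let $dX_1=0$, and let the fast variables $Y_j,Z_j$, $1\le j\le d$, satisfy
\[
dY_j=\ep^{-1}u_j\,dt+\ep^{-1/2}Y_{j+1}\,dW,\qquad dZ_j=\ep^{-1/2}u_j\,dW,\qquad Y_{d+1}:=0.
\]
Substitution in \eqref{riccati} shows that $P^\ep(s)$ is diagonal. Its entries for $X_1$ and $Z_j$ equal $s$. Its entry for $Y_j$ is $\ep\phi_j(s/\ep)$, where $\phi_0=0$ and
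\[
\phi_j'(\tau)=1+\phi_{j-1}(\tau)-\frac{\phi_j(\tau)^2}{1+\tau},\qquad\phi_j(0)=0.
\]
Put $\gamma_j=1-2^{-j}$, so that $2\gamma_j-1=\gamma_{j-1}$. We claim that $(1+\phi_j)/(1+\tau)^{\gamma_j}$ lies between two positive constants. This is clear for $j=0$. Suppose it holds for $j-1$ with constants $c\le K$. Then $\sqrt K(1+\tau)^{\gamma_j}$ is a supersolution of the equation for $\phi_j$. If $b>0$ and $b+b^2\le c$, then $b((1+\tau)^{\gamma_j}-1)$ is a subsolution. The claim follows by comparison.

Thus $P^\ep(T)$ stays bounded. If $X_1(0)=Y_d(0)=1$ and the other coordinates start at zero, then $V^\ep(T,x)-T$ lies between positive multiples of $\ep^{2^{-d}}$. In these dimensions, the exponent in Theorem \ref{thm:value} cannot exceed $2^{-n_2/2}$. Note also that the limit $T(X_1(0)^2+\sum_jZ_j(0)^2)$ depends on the fast initial state, which cannot happen in Theorem \ref{thm:tikhonov}.
\end{example}

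\begin{example}[Divergence, and smooth dependence on $\ep$]
Take the scalar equations $\dot X_1=0$ and $\ep\dot X_2=A_{21}X_1+A_{22}X_2$, with $Q=I$ and $x=(1,0)$. If $A_{21}=1$ and $A_{22}=0$, then $V^\ep(T,x)=T+T^3/(3\ep^2)$, which is case (2) of Theorem \ref{thm:value} with $\nu=-2$. If $A_{22}=1$, then $X_2(t)=A_{21}(e^{t/\ep}-1)$, and $A_{21}=1$ gives case (3).

Finally, let $A_{22}=1$ and $A_{21}=e^{-1/\ep}\sin(1/\ep)$, which is smooth up to $\ep=0$. For $T>1$, the value has lower limit $T$ and upper limit $+\infty$. Hence the theorem fails if the matrices in \eqref{states} are only required to depend smoothly on $\ep$.
\end{example}

\end{document}
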